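# Exact Marginal Calibration of Stochastic Gradient MCMC using One Learning Rate per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing rules for calibrating stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) to a target covariance use a dense step-size matrix. We ask whether $D$ learning rates can make the $D$ marginal variances exactly right. For the discrete-time quadratic proxy with exact minibatch noise, we prove that they can, at every dimension, batch size and degree of misspecification. More generally, any $k$ variances can be matched by tuning $k$ parameters. The solution is unique for large samples, but we give a least-squares problem with three solutions. Below a critical batch size, each coordinate yields about one effective sample per epoch, and a Hessian-free iteration finds the rates. Far above it, calibrated SGD sits at the edge of stability and approximately solves a max-cut semidefinite program. For strongly convex losses and large samples, exact calibration also holds for SGD itself.

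## 1 Introduction

With a fixed step size, SGD and SGLD settle into a stationary distribution whose spread can be used to quantify uncertainty (Welling & Teh, 2011; Mandt et al., 2017). That spread is meaningful only after tuning. Negrea et al. (2023) obtain tuning rules from a diffusion limit. Wang, Ding and Huggins (2026; WDH below) derive a discrete-time equation that includes the exact minibatch noise, and solve it numerically for the step-size matrix.

Both approaches need $O(D^2)$ memory in dimension $D$. WDH point out this obstacle and suggest structured approximations to the Hessian and Fisher information. Such approximations generally give up calibration. However, an analysis often reports only $D$ error bars, which raises a different question.

> *Can $D$ learning rates make $D$ error bars exactly right?*

Counting parameters does not settle this. Each learning rate affects every variance, and the rates that the target appears to require can make the chain diverge. We show that the answer is nevertheless yes. Table 1 places the result among existing rules.

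**Table 1.** Rules for tuning the stationary covariance.

| Approach | Memory | Correct marginal variances | Finite steps and exact noise |
|---|---|---|---|
| KL-optimal diagonal (Mandt et al.) | $O(D)$ | no | no |
| Dense, continuous time (Negrea et al.) | $O(D^2)$ | in the limit | no |
| Dense, discrete time (WDH) | $O(D^2)$ | if a stable root is found | yes |
| Diagonal (this work) | $O(D)$ | yes, with existence proved | yes |

We make four contributions.

1. **(major)** We prove that structured step sizes can always be calibrated, and that the exact noise can destroy uniqueness (Theorem 4.1).
2. **(major)** We identify a critical batch size for diagonal steps and describe the chain on both sides of it (Theorem 4.4).
3. **(major)** We obtain exact marginal variances and nearly Gaussian marginals for the actual, nonlinear SGD chain (Theorem 4.5).
4. **(minor)** We extend existence to momentum and give a tuning iteration with a dimension-free rate (Propositions 4.6 and 5.1).

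## 2 Background

### 2.1 Setting

Let $\mathcal L=N^{-1}\sum_{n=1}^N\ell_n$ be a loss on $\mathbb R^D$, with any regularizer shared among the terms. Let $G_t$ be the average gradient over $B$ indices drawn with replacement. SGLD iterates
$$\theta_t=\theta_{t-1}-\Lambda G_t(\theta_{t-1})+\sqrt{2\beta^{-1}\Lambda}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I),$$
and SGD is the case $\beta=\infty$.

At a local minimizer $\hat\theta$, put
$$g_n=\nabla\ell_n(\hat\theta),\quad J_n=\nabla^2\ell_n(\hat\theta),\quad H=\frac1N\sum_nJ_n,\quad \mathcal I=\frac1N\sum_ng_ng_n^\top .$$
We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and $\mu_{\min},\mu_{\max}$ for extreme eigenvalues.

### 2.2 Uncertainty Quantification

The usual frequentist target is $\mathcal S/N$, where $\mathcal S=H^{-1}\mathcal IH^{-1}$ is the sandwich covariance. Our bounds involve constants $c_\pm>0$ and $v\ge0$ such that
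$$c_-H\preceq\mathcal I\preceq c_+H,\qquad \frac1N\sum_n(J_n-H)H^{-1}(J_n-H)\preceq vH .$$
The ratio $\chi=c_+/c_-$ measures misspecification. For a convex generalized linear model, one can take $v$ to be $N$ times the largest leverage. This is $O(D)$ for balanced designs.

## 3 Tuning Equations

**Continuous-time rules.** Mandt et al. (2017) minimize a KL divergence over diagonal steps and obtain $\lambda_d=2B/(N\mathcal I_{dd})$. When $\mathcal I=H$, the resulting small-step variances are $1/(NH_{dd})$. The correct values $(H^{-1})_{dd}/N$ can be larger by an arbitrary factor.

**Discrete-time rules.** Let $\bar g_t$ and $H_t$ be the minibatch averages of $g_n$ and $J_n$. The WDH proxy for $\theta_t-\hat\theta$ is
$$\psi_t=(I-\Lambda H_t)\psi_{t-1}-\Lambda\bar g_t+\sqrt{2\beta^{-1}\Lambda}\,\xi_t .$$
It is exact for least squares. We parametrize it by $P=\Lambda^{-1}$.

Call $P$ *stable* if $P\succ0$ and the map $X\mapsto\mathbb E(I-\Lambda H_t)X(I-\Lambda H_t)^\top$ on symmetric matrices has spectral radius below one. The proxy then has a unique stationary law, with mean zero and finite covariance $\Sigma=\Sigma(P)$. Define
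$$\mathcal W(X)=\frac1{BN}\sum_n(J_n-H)X(J_n-H),\qquad \mathcal K(X)=\mathbb E H_tXH_t=HXH+\mathcal W(X),$$
$$\mathcal T_P(X)=HXP+PXH-\mathcal K(X).$$
The mean noise covariance is $\overline C=\mathcal I/B+\mathcal W(\Sigma)$. Multiplied by $P$ on both sides, the stationarity equation (WDH, Proposition 4.2 and Theorem 4.3) reads $\mathcal T_P(\Sigma)=\mathcal I/B+2P/\beta$. Since $\mathcal T_P(H^{-1})=2P-\mathcal K(H^{-1})$, it is equivalent to
$$\mathcal T_P(\Sigma^\circ)=C,\qquad \Sigma^\circ:=\Sigma-\beta^{-1}H^{-1},\qquad C:=\mathcal I/B+\beta^{-1}\mathcal K(H^{-1}).\tag{1}$$

**Related equations in optimization.** Suppose that $v=0$ and $\beta=\infty$, and choose coordinates with $H=I$. With $Z=2P-I$, equation (1) becomes
$$\Sigma Z+Z\Sigma=2\mathcal I/B .$$
We observe that this is a weighted central path equation of semidefinite programming, with barrier parameter $1/B$. For this constant-noise case, existence and uniqueness under linear constraints can therefore be deduced from Monteiro and Pang (1998). The underlying monotonicity is due to Shida, Shindoh and Kojima (1998). If also $\mathcal I=H$, the problem is a form of covariance selection (Dempster, 1972).

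These results do not cover $v>0$, where we show that monotonicity and uniqueness can both fail.

In other related work, Cohen et al. (2024) connect the diagonal preconditioner of full-batch RMSProp with the max-cut relaxation. Duong et al. (2023) adjust one gain per marginal variance in a whitening circuit.

## 4 A Calibration Theorem for Structured Step Sizes

We assume throughout:

**(A)** $H\succ0$ and $\mathcal I\succ0$.

The losses need not be convex. Fix positive semidefinite matrices $A_1,\dots,A_k$ with span $\mathcal V$. They specify both the quantities to be matched and the directions in which $P$ may be tuned.

**Theorem 4.1.** *Let $B\ge1$ and $\beta\in(0,\infty]$. Let $P_0$ be stable and let $\Sigma_\star\succ\beta^{-1}H^{-1}$.*

*(a) There is a stable $P\in P_0+\mathcal V$ such that*
$$\langle A_j,\Sigma(P)\rangle=\langle A_j,\Sigma_\star\rangle,\qquad j=1,\dots,k.\tag{2}$$

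*(b) At most one such $P$ satisfies $v\Sigma(P)\preceq\mathcal S$.*

*(c) There is a least-squares problem with $N=12$, $D=4$ and $\mathcal I=H$ in which three different stable diagonal step sizes give SGD with $B=1$ the marginal variances $\mathcal S_{dd}/N$.*

Every stable chain has $\Sigma\succ\beta^{-1}H^{-1}$, by Proposition 4.2 below. Thus the $k$-parameter family attains all values of the $k$ quantities that dense step sizes can attain. If $\sum_jA_j\succ0$, any large multiple of this sum can serve as $P_0$.

Three cases are of particular interest.

- With $A_d=e_de_d^\top$, per-coordinate learning rates give SGD any prescribed positive marginal variances.
- With $\mathcal V$ the block-diagonal matrices, block-diagonal steps match all diagonal blocks of the target.
- With $A_j=a_ja_j^\top$, a correction of rank at most $k$ to any stable step size calibrates the contrasts $a_j^\top\theta$.

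### 4.1 Stationary Analysis

The first ingredient is that the self-adjoint operator $\mathcal T_P$ is affine in $P$. For scalar steps, criteria of type (ii) below appear in Défossez and Bach (2015) and Mulayoff and Michaeli (2024).

**Proposition 4.2.** *For symmetric $P$, the following are equivalent:*

*(i) $P$ is stable;*

*(ii) $\mathcal T_P$ is positive definite as an operator on symmetric matrices;*

*(iii) $\mathcal T_P(X)\succ0$ for some $X\succ0$.*

*They imply $2P\succ H$. The stable set is open and convex, and $P\mapsto\Sigma(P)$ maps it diffeomorphically onto $\{\Sigma\succ\beta^{-1}H^{-1}\}$. The inverse map is obtained by solving*
$$H\Sigma^\circ P+P\Sigma^\circ H=C+\mathcal K(\Sigma^\circ).\tag{3}$$

In particular, dense tuning needs only one linear Lyapunov solve. The second ingredient describes how the covariance responds to the step size.

**Proposition 4.3.** *Use coordinates with $H=I$. Let $P$ be stable, let $\dot\Sigma$ be the derivative of $\Sigma(P)$ in a symmetric direction $E$, and put $X=\mathcal T_P^{-1}(E)$. Then*
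$$-\langle E,\dot\Sigma\rangle=\operatorname{tr}(XCX)+\mathbb E\big\|(XH_t-H_tX)(\Sigma^\circ)^{1/2}\big\|_F^2+\big\langle 2P-\mathcal K(I),\,X\Sigma^\circ X\big\rangle.\tag{4}$$
*This is positive if $E\ne0$ and $v\Sigma^\circ\preceq BC$.*

### 4.2 Per-coordinate Learning Rates

From here on $\beta=\infty$. Fix targets $s_d>0$ and let $\Delta=\operatorname{diag}(s_d)$. Call $\Lambda=\operatorname{diag}(\lambda_d)$ *calibrated* if $\Lambda^{-1}$ is stable and $\Sigma_{dd}=s_d$ for all $d$. Define
$$B_\star=\frac{c_-}{\mu_{\max}(\Delta H)},\qquad \delta=\frac{B+v}{B_\star}.$$
Let $R$ be the correlation matrix of $\mathcal S$. Since $c_-\mathcal S^{-1}\preceq H\preceq c_+\mathcal S^{-1}$, the sandwich targets $s_d=\mathcal S_{dd}/N$ give
$$N\mu_{\min}(R)/\chi\le B_\star\le N\mu_{\min}(R).$$
Let $\tau(a)$ denote the integrated autocorrelation time of $a^\top\psi_t$.

**Theorem 4.4.** *(a) If $\delta<1$, the calibrated $\Lambda$ is unique and satisfies*
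$$(1-\delta)\frac{2Bs_d}{c_+}\le\lambda_d\le\frac{2Bs_d}{c_-}.$$
*For the sandwich targets, with $\epsilon=\chi v/(B_\star-B-v)$,*
$$\frac NB\le\tau(e_d)\le(1+\epsilon)\frac NB,\qquad \sup_{a\ne0}\tau(a)\le(1+\epsilon)\frac{\chi\,\mu_{\max}(R)}{1-\delta}\,\frac NB .$$

*(b) If $vD\le B_\star$, the calibrated $\Lambda$ is unique for every $B$, and*
$$0<2-\mu_{\max}(\Lambda H)\le4\chi B_\star/B .$$
*Moreover, with $\mathrm{val}=\max\{\langle H,X\rangle:X\succeq0,\ X_{dd}=s_d\ \forall d\}$,*
$$\langle H,\Sigma\rangle\le\mathrm{val}\le2\sum_d\frac{s_d}{\lambda_d}\le\langle H,\Sigma\rangle+\frac{2Dc_+}B.\tag{5}$$

For balanced designs with $\chi$ and $1/\mu_{\min}(R)$ bounded, part (a) needs only $N\gtrsim B+D$. Each coordinate then has an autocorrelation time of about one epoch, however ill-conditioned $H$ is.

After rescaling coordinates, the program in (b) has the form of the max-cut relaxation of Goemans and Williamson (1995). The quantity $\langle H,\Sigma\rangle/2$ is the mean excess quadratic loss. So as $B$ grows, calibrated SGD selects correlations that *maximize* the loss among all distributions centered at $\hat\theta$ with the prescribed variances.

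### 4.3 Error Analysis

We now return to the actual chain. We add the regularity conditions of WDH, with uniform constants:

**(B)** Each $\ell_n$ is convex and $L$-smooth, with $\sup_\theta\sum_d\|\nabla^2\partial_d\ell_n(\theta)\|^2\le M^2$.

**(C)** $\mathcal L$ is $\mu$-strongly convex, and $N^{-1}\sum_n\|g_n\|^4\le m_4$.

A small change of the learning rates removes the proxy's error in the marginal variances altogether.

**Theorem 4.5.** *Under (A)–(C) there is a constant $K_0$, depending only on $D,L,M,\mu,m_4,c_\pm$, with the following property. If $1\le B\le N/K_0$, there is a positive diagonal $\Lambda$ for which SGD has a unique stationary law with finite variance, and under this law*
$$\operatorname{Var}(\theta_d)=\frac{\mathcal S_{dd}}N,\qquad W_1\left(\frac{\theta_d-\hat\theta_d}{\sqrt{\mathcal S_{dd}/N}},\ \mathcal N(0,1)\right)\le\frac{K_0}{\sqrt N}\qquad\text{for every }d.$$
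*These rates are within relative distance $K_0/\sqrt N$ of the calibrated rates for the proxy.*

Marginal quantile intervals from diagonal SGD are therefore asymptotically equivalent to sandwich confidence intervals.

### 4.4 SGD with Momentum

With momentum $\kappa$, the proxy update gains the term $\kappa(\psi_{t-1}-\psi_{t-2})$. Stability now refers to the second-moment map of $(\psi_t,\psi_{t-1})$.

**Proposition 4.6.** *If $\sum_jA_j\succ0$, then for all $B\ge1$, $\kappa\in[0,1)$ and $\Sigma_\star\succ0$, some stable $P\in\mathcal V$ satisfies (2).*

## 5 A Procedure for Calibrated Sampling in Linear Memory

**Algorithm 1.** *Input: targets $s_d$, batch size $B$ and bounds $c_\pm$.*

1. Choose $u\in U=[c_-,\,10c_+/9]^D$.
2. Run SGD with $\lambda_d=2Bs_d/u_d$ and form variance estimates $\widehat\Sigma_{dd}$.
3. Set $u_d\leftarrow u_d+\dfrac{c_-}{8\chi^4}\Big(\dfrac{\widehat\Sigma_{dd}}{s_d}-1\Big)$ for each $d$, and project $u$ onto $U$.
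4. Return to step 2.

Write $\|x\|_{\rm rms}=\|x\|/\sqrt D$.

**Proposition 5.1.** *Suppose that $\delta\le1/10$ and that $\|((\widehat\Sigma_{dd}-\Sigma_{dd})/s_d)_d\|_{\rm rms}\le\varepsilon$ in every round. Then every step size used is stable, and after $r$ rounds*
$$\big\|(\Sigma_{dd}/s_d-1)_d\big\|_{\rm rms}\le3\chi^2e^{-r/(32\chi^6)}+8\chi^3\varepsilon .$$

The rate depends on neither $D$ nor the condition number of $H$. We have not optimized the powers of $\chi$.

The sandwich targets can also be approximated without a Hessian. By (7) below, the long-run variance of coordinate $d$ in a stable pilot run is $\mathcal S_{dd}/B$, up to relative error $v\mu_{\max}(H\Sigma)/c_-$. This is the familiar averaging identity (Polyak & Juditsky, 1992; Mandt et al., 2017).

## 6 Examples

### 6.1 Gaussian Location Model

Let $J_n=\mathcal I=H=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix}$ with $|\varrho|<1$, and use the sandwich targets. Then $B_\star=N(1-|\varrho|)$ and $\Sigma=(2P-H)^{-1}/B$. Both calibrated rates equal $2/(1+w)$, where $w>|\varrho|$ solves
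$$\frac w{w^2-\varrho^2}=\frac B{N(1-\varrho^2)}.$$
The stationary correlation is $\varrho/w$, while the sandwich correlation is $-\varrho$. Small batches give nearly uncorrelated coordinates. At $B=N$ we have $w=1$, so the variances are exact and the correlation is exactly reversed.

### 6.2 Linear Regression with Three Calibrations

This example proves Theorem 4.1(c). Put $a_\pm=(e_1\pm e_2)/\sqrt2$ and $b_\pm=(e_3\pm e_4)/\sqrt2$. Let $\ell_n(\theta)=\frac12(1-z_n^\top\theta)^2$, where the twelve covariates are
$$\pm2a_+\pm\tfrac1{10}b_-,\qquad \pm a_+,\qquad \pm2b_+\pm\tfrac1{10}a_-,\qquad \pm b_+,$$
with all choices of sign. Then $\hat\theta=0$ and $\mathcal I=H$. The matrix $NH$ has eigenvalue $18$ on $a_+,b_+$ and $1/25$ on $a_-,b_-$. Hence $\mathcal S_{dd}/N=T/2$, where $T=25+1/18$.

Take $B=1$ and $P=\operatorname{diag}(p,p,q,q)$. Let $\Sigma$ have eigenvalues $x,\,T-x,\,y,\,T-y$ on $a_+,a_-,b_+,b_-$, so that its diagonal is correct. By sign symmetry, every term of (1) is diagonal in this basis. The $a_\pm$ equations are
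$$2px=1+\tfrac{11}3x+\tfrac2{225}(T-y),\qquad 2p(T-x)=1+4y+\tfrac1{100}(T-x).$$
The $b_\pm$ equations follow on replacing $(p,x,y)$ by $(q,y,x)$.

Let $\alpha=11/3-1/100$ and $\gamma=2/225$. For $x,y\in(0,T)$, suitable $p,q$ exist exactly when $F(x,y)=F(y,x)=0$, where
$$F(x,y)=\alpha x(T-x)+T-2x+\gamma(T-x)(T-y)-4xy .$$
Since $F(0,0)>0>F(T,T)$, there is a solution with $x=y$. On the line $x+y=T-2/\alpha\approx24.51$,
$$F(x,y)=F(y,x)=T(1+2\gamma/\alpha)-(4-\alpha-\gamma)xy .$$
This vanishes when $xy\approx75.28$. We obtain two more solutions, $(x,y)\approx(20.91,3.60)$ and its mirror image, both in $(0,T)^2$.

All three matrices $P$ are stable by Proposition 4.2(iii). They are distinct because $P$ determines $\Sigma$. The learning rates $(1/p,1/q)$ are approximately $(0.532,0.532)$, $(0.537,0.506)$ and $(0.506,0.537)$. ∎

## 7 Conclusion

One tuning parameter per reported variance suffices for exact calibration. For diagonal steps, the smallest eigenvalue of the sandwich correlation matrix governs how large a batch can be used before the chain reaches the edge of stability.

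Several limitations remain. Contrasts outside the chosen list need not be calibrated, as Section 6.1 shows. The results for arbitrary dimension and batch size concern the proxy, while Theorem 4.5 needs convexity and has constants that depend on $D$. Proposition 5.1 takes the Monte Carlo accuracy of each round as given.

## Appendix A. Proofs from Main Text

We may change coordinates so that $H=I$. This replaces covariances by $H^{1/2}(\cdot)H^{1/2}$, and replaces $P,A_j,J_n,\mathcal I$ by $H^{-1/2}(\cdot)H^{-1/2}$. It preserves stability, the constants $c_\pm,v$ and the pairings $\langle A_j,\Sigma\rangle$.

In A.1–A.3 we use these coordinates and subtract $\beta^{-1}I$ from $\Sigma$ and $\Sigma_\star$. Thus $\mathcal T_P(\Sigma)=C$ and $\Sigma_\star\succ0$. The arguments in A.1 and A.2 apply to any $C\succ0$ and any bounded symmetric random matrix $H_t$ with mean $I$.

### A.1 Proof of Proposition 4.2

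Each condition forces $P\succ0$. Under (ii), testing on $aa^\top$ with $\|a\|=1$ gives $2a^\top Pa>\mathbb E(a^\top H_ta)^2\ge1$, so in fact $2P\succ I$. Under (iii), $XP+PX\succ0$, and testing on eigenvectors of $P$ shows that its eigenvalues are positive.

Let $Q_t=I-P^{-1/2}H_tP^{-1/2}$ and $\mathcal M(Y)=\mathbb EQ_tYQ_t$. This operator is self-adjoint, preserves positive semidefiniteness, and is similar to the map that defines stability. With $Y=P^{1/2}XP^{1/2}$,
$$Y-\mathcal M(Y)=P^{-1/2}\mathcal T_P(X)P^{-1/2},\qquad \langle X,\mathcal T_P(X)\rangle=\langle Y,Y-\mathcal M(Y)\rangle .$$
Splitting $Y$ into positive and negative parts gives $|\langle Y,\mathcal M(Y)\rangle|\le\langle|Y|,\mathcal M(|Y|)\rangle$. Hence the spectral radius $\rho$ of $\mathcal M$ is its largest eigenvalue, and it has an eigenvector $Y_0\succeq0$. This proves that (i) and (ii) are equivalent.

Under (iii), $0<\langle Y_0,Y-\mathcal M(Y)\rangle=(1-\rho)\langle Y_0,Y\rangle$, so $\rho<1$. Conversely, if $\rho<1$, then $Y=\sum_{i\ge0}\mathcal M^i(P^{-1/2}CP^{-1/2})$ is positive definite. Thus $\mathcal T_P^{-1}(C)\succ0$, which gives (iii).

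Openness and convexity follow from (ii). For $\Sigma\succ0$, the operator $P\mapsto\Sigma P+P\Sigma$ is invertible. So (3) has a unique symmetric solution, which is smooth in $\Sigma$ and stable by (iii). ∎

### A.2 Proof of Proposition 4.3

Differentiating (1) gives $\mathcal T_P(\dot\Sigma)=-(\Sigma E+E\Sigma)$. By self-adjointness, $-\langle E,\dot\Sigma\rangle=2\operatorname{tr}(X\Sigma E)$. Substituting $E=XP+PX-\mathbb EH_tXH_t$ gives
$$-\langle E,\dot\Sigma\rangle=2\langle P,X\Sigma X\rangle+\langle X^2,\Sigma P+P\Sigma\rangle-2\,\mathbb E\operatorname{tr}(X\Sigma H_tXH_t).$$
Now use $\Sigma P+P\Sigma=C+\mathcal K(\Sigma)$ and the expansion
$$\mathbb E\|(XH_t-H_tX)\Sigma^{1/2}\|_F^2=\langle X^2,\mathcal K(\Sigma)\rangle+\langle\mathcal K(I),X\Sigma X\rangle-2\,\mathbb E\operatorname{tr}(X\Sigma H_tXH_t).$$
This yields (4). Since $\mathcal K(I)\preceq(1+v/B)I$, the right side of (4) is at least
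$$\operatorname{tr}\big(X(C-v\Sigma/B)X\big)+\langle2P-I,X\Sigma X\rangle .$$
The first term is nonnegative when $v\Sigma\preceq BC$. The second is positive when $X\ne0$. ∎

### A.3 Proof of Theorem 4.1

*Part (b).* Suppose $P_1\ne P_2$ are two such solutions. Join their covariances by a segment $\Sigma_t$, and let $P_t$ be its preimage under Proposition 4.2. Along the segment, $v\Sigma_t\preceq\mathcal I\preceq BC$, so $\langle\dot P_t,\dot\Sigma_t\rangle<0$ by Proposition 4.3. Integrating gives
$$\langle P_2-P_1,\ \Sigma(P_2)-\Sigma(P_1)\rangle<0 .$$
But the first factor lies in $\mathcal V$ and the second is orthogonal to $\mathcal V$, a contradiction.

*Part (a).* We use the homotopy invariance of Brouwer degree (Lloyd, 1978, Chapter 2). If $F$ is a continuous map into $\mathbb R^m$ on a relatively open subset of $[0,1]\times\mathbb R^m$, and its zero set is compact, then the degree of $F(\omega,\cdot)$ at zero does not depend on $\omega$. A nonzero degree implies that a zero exists.

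**Step 1: the homotopy.** For $\omega\in[0,1]$, replace $H_t$ by $I+\sqrt\omega(H_t-I)$ and keep $C$ fixed. This replaces $\mathcal W$ by $\omega\mathcal W$. Denote the resulting objects by $\mathcal K^\omega$, $\mathcal T_P^\omega$ and $\Sigma^\omega(P)$.

Since $\mathcal T^\omega_{P_0}(\Sigma^1(P_0))\succeq C$, the matrix $P_0$ is stable for every $\omega$. By compactness, the eigenvalues of $\mathcal T^\omega_{P_0}$ are bounded below by some $\epsilon_0>0$. Put
$$S_\omega=\omega\Sigma_\star+(1-\omega)\Sigma^0(P_0),\qquad F(\omega,P)=\operatorname{proj}_{\mathcal V}\big(S_\omega-\Sigma^\omega(P)\big).$$
The domain of $F$ is the relatively open set of pairs for which $P\in P_0+\mathcal V$ is stable at $\omega$.

At $\omega=0$ we may take $v=0$. The argument for (b) shows that $P_0$ is the only zero. By Proposition 4.3, the Jacobian there has positive definite symmetric part, so the degree is $1$. It remains to prove that the zero set is compact.

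**Step 2: $\Sigma$ is bounded on the zero set.** Let $\Pi$ be the orthogonal projection onto the range of $A=\sum_jA_j$. At a zero, $\langle A,\Sigma\rangle=\langle A,S_\omega\rangle$. So $\langle\Pi,\Sigma\rangle\le K$ for a constant $K$.

Every $V\in\mathcal V$ satisfies $V=\Pi V\Pi$. Since $P\succ0$, it follows that
$$P_0-P=\Pi(P_0-P)\Pi\preceq\|P_0\|\,\Pi .$$
Using $\Sigma^2\preceq\|\Sigma\|_F\Sigma$, we obtain
$$\epsilon_0\|\Sigma\|_F^2\le\langle\Sigma,\mathcal T^\omega_{P_0}(\Sigma)\rangle=\langle\Sigma,C\rangle+2\langle P_0-P,\Sigma^2\rangle\le\big(\|C\|_F+2K\|P_0\|\big)\|\Sigma\|_F .$$

**Step 3: $P$ is bounded on the zero set.** The trace of the stationarity equation gives $2\langle P,\Sigma\rangle=\operatorname{tr}C+\operatorname{tr}\mathcal K^\omega(\Sigma)$, which is bounded by Step 2. Since $\langle P-P_0,\Sigma-S_\omega\rangle=0$, the quantity
$$\langle P,S_\omega\rangle=\langle P,\Sigma\rangle-\langle P_0,\Sigma-S_\omega\rangle$$
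is bounded too. The matrices $S_\omega$ are uniformly positive definite and $P\succ0$, so $P$ is bounded.

**Step 4: limits are stable.** A limit point $(\omega,P,\Sigma)$ satisfies $\Sigma\succeq0$ and $\mathcal T_P^\omega(\Sigma)=C$. If $\Sigma a=0$, then $a^\top Ca=-a^\top\mathcal K^\omega(\Sigma)a\le0$, so $a=0$. Thus $\Sigma\succ0$, and $P$ is stable by Proposition 4.2(iii). The limit is therefore a zero in the domain of $F$.

The zero set is compact, so $F(1,\cdot)$ has degree $1$ and has a zero. Part (c) was proved in Section 6.2. ∎

### A.4 Proof of Theorem 4.4

For stable $P$, put $Z=2P-H$ and $\zeta=\mu_{\max}(H\Sigma)$. Since $\Sigma\preceq\zeta H^{-1}$, we have $\mathcal I\preceq B\overline C\preceq\mathcal I+v\zeta H$. When $H=I$, equation (1) gives $\Sigma=2\int_0^\infty e^{-tZ}\,\overline C\,e^{-tZ}dt$. Therefore, in any coordinates,
$$\frac{c_-}BZ^{-1}\preceq\Sigma\preceq\frac{c_++v\zeta}BZ^{-1}.\tag{6}$$

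The lag-$i$ autocovariance is $(I-\Lambda H)^i\Sigma$ for $i\ge0$. Its sum over all integer lags is $H^{-1}P\Sigma+\Sigma PH^{-1}-\Sigma=H^{-1}\overline CH^{-1}$. Hence
$$a^\top\mathcal Sa\le B\,\tau(a)\,a^\top\Sigma a\le(1+v\zeta/c_-)\,a^\top\mathcal Sa.\tag{7}$$

Parametrize diagonal steps by $\lambda_d=2Bs_d/u_d$.

**Lemma A.1.** *If $\delta<1$ and all $u_d\ge c_-$, then $P$ is stable and*
$$\mathcal K(H^{-1})\preceq\Big(1+\frac vB\Big)H\preceq2\delta P,\qquad c_-\frac\Lambda{2B}\preceq\Sigma\preceq\frac{c_+}{1-\delta}\frac\Lambda{2B},\qquad \zeta\le\frac{c_+}{(1-\delta)B_\star}.$$

*Proof.* We have $2BP\succeq c_-\Delta^{-1}\succeq B_\star H$, which gives the first assertion. Then $\mathcal T_P(H^{-1})\succeq2(1-\delta)P$, so $P$ is stable.

Also $2(1-B/B_\star)P\preceq Z\preceq2P$. Put $c=(c_++v\zeta)/(1-B/B_\star)$. By (6),
$$c_-\frac\Lambda{2B}\preceq\Sigma\preceq c\,\frac\Lambda{2B}\preceq\frac c{B_\star}H^{-1}.$$
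Thus $\zeta\le c/B_\star$. Inserting this into the definition of $c$ gives $c\le c_+/(1-\delta)$. ∎

*Part (a).* By (6) and $Z\preceq2P$, every calibrated $\Lambda$ has $u_d\ge c_-$. The diagonal entries in Lemma A.1 then give the bounds on $\lambda_d$.

On the convex set $\{u:u_d\ge c_-\ \forall d\}$ we have $2P\succ\mathcal K(H^{-1})$, so (4) is positive for $E\neq0$. Integrating along a segment in $P$ proves uniqueness, as in A.3.

Finally, Lemma A.1 gives $v\zeta/c_-\le\epsilon$ and $\Sigma\succeq(1-\delta)\Delta/\chi$. For the sandwich targets, $\mathcal S\preceq N\mu_{\max}(R)\Delta$. Both autocorrelation bounds now follow from (7).

*Part (b).* A covariance with diagonal $(s_d)$ satisfies $\Sigma\preceq D\Delta$. Hence every calibrated $\Lambda$ has $v\zeta\le vDc_-/B_\star\le c_-$. So $v\Sigma\preceq c_-H^{-1}\preceq\mathcal S$, and Theorem 4.1(b) gives uniqueness.

Let $\bar\mu=\mu_{\max}(\Lambda H)$, which is less than $2$ by Proposition 4.2. Since $Z\succeq(2-\bar\mu)P$, the diagonal entries of (6) give $B(2-\bar\mu)\Delta\preceq2c_+\Lambda$. Conjugating by $H^{1/2}$ and taking largest eigenvalues yields
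$$B(2-\bar\mu)\,c_-/B_\star\le2c_+\bar\mu\le4c_+ .$$

For (5), note that $\Sigma$ is feasible, and that every feasible $X$ satisfies
$$\langle H,X\rangle\le2\langle P,X\rangle=2\sum_ds_d/\lambda_d=2\langle P,\Sigma\rangle .$$
Pairing (1) with $H^{-1}$ gives $2\langle P,\Sigma\rangle-\langle H,\Sigma\rangle=\langle H^{-1},\overline C\rangle\le2Dc_+/B$. ∎

### A.5 Proof of Proposition 5.1

Define $f_d(u)=1-\Sigma_{dd}/s_d$. Write $h/u$ for the entrywise quotient.

**Lemma A.2.** *Under the hypotheses of Lemma A.1, for all $h,h'\in\mathbb R^D$,*
$$h^\top\nabla f(u)\,h\ge\frac{(1-\delta)c_-}{(1+\delta)^2}\|h/u\|^2,\qquad |h^\top\nabla f(u)\,h'|\le\frac{\sqrt2\,c_+}{(1-\delta)^2}\|h/u\|\,\|h'/u\| .$$

*Proof.* Let $E=\operatorname{diag}(h_d/(2Bs_d))$, and define $E'$ from $h'$ in the same way. Put $\|Y\|_P=\|P^{-1/2}YP^{-1/2}\|_F$, so that $\|E\|_P=\|h/u\|$. This norm is unchanged on passing to coordinates with $H=I$, which we now do.

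With $X=\mathcal T_P^{-1}(E)$, the first step of A.2 gives $h^\top\nabla f\,h'=4B\operatorname{tr}(X\Sigma E')$. Let $Y=XP+PX$. In an eigenbasis of $P$ one sees that
$$\|Y\|_P^2=2\|X\|_F^2+2\|P^{1/2}XP^{-1/2}\|_F^2\ge4\|X\|_F^2 .$$
Cauchy–Schwarz gives $\|\mathcal K(X)\|_F\le\|\mathcal K(I)\|\,\|X\|_F$. By Lemma A.1,
$$\|Y-E\|_P=\|\mathcal K(X)\|_P\le\|P^{-1}\|(1+v/B)\|X\|_F\le2\delta\|X\|_F\le\delta\|Y\|_P .$$
Thus $(1-\delta)\|Y\|_P\le\|E\|_P\le(1+\delta)\|Y\|_P$.

For the lower bound, (4) and Lemma A.1 give
$$h^\top\nabla f\,h\ge2c_-\|X\|_F^2+2(1-\delta)c_-\|P^{1/2}XP^{-1/2}\|_F^2\ge(1-\delta)c_-\|Y\|_P^2 .$$
For the upper bound,
$$4B|\operatorname{tr}(X\Sigma E')|\le4B\,\|P^{1/2}XP^{-1/2}\|_F\,\|P^{1/2}\Sigma P^{1/2}\|\,\|E'\|_P\le\frac{\sqrt2\,c_+}{1-\delta}\|Y\|_P\|E'\|_P .$$
The comparison of $\|Y\|_P$ with $\|E\|_P$ completes the proof. ∎

Now let $\delta\le1/10$. Every point of $U$ is stable, and $U$ contains the calibrated point $u^*$. By Lemma A.2, $f$ is $m$-strongly monotone and $L_f$-Lipschitz on $U$, with
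$$m=\frac{c_-}{2c_+^2},\qquad L_f=\frac{2c_+}{c_-^2}.$$
The algorithm uses the step $\eta=m/L_f^2$. The map $u\mapsto u-\eta f(u)$ therefore has Lipschitz constant at most
$$\sqrt{1-m^2/L_f^2}\le q:=1-\frac1{32\chi^6}.$$
Projection onto $U$ is nonexpansive, so after $r$ rounds
$$\|u-u^*\|_{\rm rms}\le\tfrac{10}9c_+q^r+\frac{\eta\varepsilon}{1-q}=\tfrac{10}9c_+q^r+4c_-\chi^2\varepsilon .$$
Multiplying by $L_f$ proves the proposition. ∎

### A.6 Proof of Theorem 4.5

We use two published results.

- **WDH, Corollary 4.6.** Assume (B) and (C), and let $\Lambda=\lambda I$ with $\lambda<\min\{B\mu/(200L^2),1/(4L)\}$. The stationary laws of $\theta_t-\hat\theta$ and $\psi_t$ are then within $K\lambda/B$ in $W_2$, where $K$ depends only on $D,L,M,\mu,m_4$.
- **Goldstein (2010).** A sum of independent centered variables $\xi_i$ with total variance $\sigma^2$ is within $\sigma^{-2}\sum_i\mathbb E|\xi_i|^3$ of $\mathcal N(0,\sigma^2)$ in $W_1$. By taking limits, this also holds for $L^2$-convergent series.

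Below, $K$ denotes constants that depend only on the quantities listed in the theorem. Let $s_d=\mathcal S_{dd}/N$ and $b=B/N$.

We may take $v=L^2/\mu^2$. Also $c_-/L\le\mathcal S_{dd}\le c_+/\mu$, so $B_\star\ge N/K$. Hence $\delta\le1/20$ when $K_0$ is large.

Let $u^*$ be the calibrated point for the proxy, and let $\mathcal U$ be the closed ball of radius $c_-/2$ around it. Lemmas A.1 and A.2 apply on $\mathcal U$ after replacing $c_-$ by $c_-/2$, which doubles $\delta$. So on $\mathcal U$,
$$\frac bK I\preceq\Lambda\preceq KbI,\qquad \Sigma\preceq\frac KNI,\qquad f(u)^\top(u-u^*)\ge\frac{\|u-u^*\|^2}K .$$

**Step 1: stationarity and continuity.** For large $K_0$, $\Lambda\preceq I/L$ on $\mathcal U$. Run one SGD step from each of $x$ and $y$ with the same minibatch, and put $\Gamma=G_t(x)-G_t(y)$. The squared distance in the norm $(w^\top Pw)^{1/2}$ changes by
$$-2(x-y)^\top\Gamma+\Gamma^\top\Lambda\Gamma\le-(x-y)^\top\Gamma,$$
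by co-coercivity. The expectation of the right side is at most $-\mu\|x-y\|^2$.

The kernel is therefore a $W_2$ contraction in this norm, with a factor $q<1$ that is uniform on $\mathcal U$. It has a unique stationary law $\pi_\Lambda$ with finite variance. One step with $\Lambda'$ moves $\pi_\Lambda$ by $O(\|\Lambda'-\Lambda\|)$, so $W_2(\pi_{\Lambda'},\pi_\Lambda)=O(\|\Lambda'-\Lambda\|)/(1-q)$. Thus
$$\tilde f_d(u)=1-\operatorname{Var}_{\pi_\Lambda}(\theta_d)/s_d$$
is continuous on $\mathcal U$.

**Step 2: exact variances.** Write $\Lambda=bV^2$ with $V$ positive diagonal. In the variable $V^{-1}\theta$, the chain is SGD with scalar step $b$. Assumptions (B) and (C) hold there with constants controlled by $K$.

For large $K_0$ the WDH bound applies, so the actual and proxy laws are within $K/N$ in $W_2$. Their marginal standard deviations then differ by at most $K/N$. Hence $\|\tilde f-f\|\le K/\sqrt N$ on $\mathcal U$, and
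$$\tilde f(u)^\top(u-u^*)\ge\frac{\|u-u^*\|^2}K-\frac{K\|u-u^*\|}{\sqrt N}.$$
This is positive on the sphere of radius $2K^2/\sqrt N$ around $u^*$. That sphere lies in $\mathcal U$ because $N\ge K_0$. By Brouwer's theorem, $\tilde f$ has a zero inside it. This gives the exact variances and the bound on the change in the rates.

**Step 3: Gaussian marginals.** At this zero, the stationary proxy is
$$\psi_0=-\sum_{i\ge0}(I-\Lambda H)^i\Lambda\,\bar g_{-i}-\sum_{i\ge0}(I-\Lambda H)^i\Lambda\,(H_{-i}-H)\psi_{-i-1},$$
where $\|(I-\Lambda H)^i\Lambda\|\le Kb(1-b/K)^i$.

The terms of the second series are orthogonal, and $\mathbb E\|(H_t-H)\psi_{t-1}\|^2\le K/(BN)$. Its squared $L^2$ norm is therefore at most $Kb/(BN)=K/N^2$.

Coordinate $d$ of the first series is a sum of independent centered variables, one for each sampled index. Their third absolute moments sum to at most $Kb^2/B^2=K/N^2$. By Step 2 and the previous paragraph, its standard deviation is within $K/N$ of $\sqrt{s_d}$.

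Goldstein's bound and the triangle inequality give $W_1(\theta_d-\hat\theta_d,\mathcal N(0,s_d))\le K/N$. Dividing by $\sqrt{s_d}$ completes the proof. ∎

## Appendix B. Proof for the Momentum Result

We prove Proposition 4.6 by continuing the homotopy of A.3 in the momentum parameter. Take $P_0\in\mathcal V$. For $P\succ0$, put
$$\Phi_t=\begin{pmatrix}(1+\kappa)I-\Lambda H_t&-\kappa I\\I&0\end{pmatrix},\qquad \mathcal M(Y)=\mathbb E\Phi_tY\Phi_t^\top,\qquad Q=\begin{pmatrix}\Lambda C\Lambda&0\\0&0\end{pmatrix}.$$
Under stability, $(\psi_t,\psi_{t-1})$ has stationary covariance $\Xi=\sum_{i\ge0}\mathcal M^i(Q)$.

The lower right block of $\mathcal M(Q)$ is $\Lambda C\Lambda$, so $Q+\mathcal M(Q)\succ0$. Since $\mathcal M$ preserves the semidefinite order, stability is equivalent to boundedness of the partial sums defining $\Xi$. At $\kappa=0$ this agrees with the earlier definition.

Choose a basis with $Hq_i=\mu_iPq_i$ and $q_i^\top Pq_j=\mathbf 1_{i=j}$. The process $q_i^\top P\psi_t$ is a second-order autoregression with coefficients $1+\kappa-\mu_i$ and $-\kappa$. Its innovations are martingale differences with variance $q_i^\top\overline Cq_i$. The Yule–Walker equations give
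$$(1-\kappa)\Big(2-\frac{\mu_i}{1+\kappa}\Big)q_i^\top P\Sigma Pq_i=\frac{q_i^\top\overline Cq_i}{\mu_i}.$$
Summing over $i$ yields
$$2\langle P,\Sigma\rangle=\frac{\langle H,\Sigma\rangle}{1+\kappa}+\frac{\langle H^{-1},\overline C\rangle}{1-\kappa}.\tag{8}$$

Fix $\kappa_0<1$. Consider all stable pairs $(\kappa,P)\in[0,\kappa_0]\times\mathcal V$ that satisfy (2). On this set we have three bounds.

- Since $\sum_jA_j\succ0$, condition (2) bounds $\Sigma$, and hence $\Xi$ and $\overline C$.
- Equation (8) then bounds $\langle P,\Sigma_\star\rangle=\langle P,\Sigma\rangle$, and hence $P$.
- The inequality $\Lambda C\Lambda\preceq\Sigma$ bounds $\Lambda$.

Any limit point therefore has $P\succ0$ and bounded partial sums $\sum_i\mathcal M^i(Q)$. It is stable, and it satisfies (2) by continuity. So the zero set of $(\kappa,P)\mapsto\operatorname{proj}_{\mathcal V}(\Sigma_\star-\Sigma)$ is compact. The degree is $1$ at $\kappa=0$ by A.3, so a zero exists at $\kappa=\kappa_0$. ∎
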